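# Practical Dimension Reduction Stays in the Central Space Only for Gaussian and Student Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with many predictors, one often keeps fewer linear combinations than the structural dimension and accepts a small loss of accuracy. It is natural to expect the best such reduction to be part of the central space. We prove that, among predictors with a density, this holds for every regression function if and only if the predictor is Gaussian or multivariate Student $t$. No moment, smoothness or symmetry condition is imposed, and the answer is the same for mutual information. For every density with bounded support, containment fails at almost every central space, for some finite neural network whose practical dimension is arbitrarily well separated. For the uniform distribution on a ball, the best single index can even be orthogonal to the central space.

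## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by its projection onto the central space, which carries all the regression information. When some of this information is negligible, a smaller reduction is preferable. Yang and Yang [1] formalized this as *practical dimension reduction*. They defined a $\delta$-approximation structural dimension and a $\delta$-approximation central space, and located the former by a golden ratio search over the width of a linear layer in a neural network. When the selected width is below the structural dimension, their accuracy measure rewards closeness to a subspace of the central space. This raises a basic question: is the practical central space contained in the central space at all?

For classical methods, containment is governed by the linearity condition on $X$. Li and Duan [2], Li [3], and Cook and Li [4] used this condition for convex linear fits, sliced inverse regression, and estimators of the central mean space. Eaton [5] showed that requiring it in all directions amounts to elliptical symmetry. Forward methods, such as minimum average variance estimation [6] and the networks of [1], need no such condition when the dimension is correctly specified.

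Less is known below the structural dimension. Yin, Li and Cook [7] used elliptical predictors to split a multiple-index problem into successive single-index problems under an information criterion. Constantine et al. [8] studied the optimal subspace for least squares ridge approximation and its relation to the active subspace. Bietti, Bruna and Pillaud-Vivien [9] expressed the Gaussian loss through an averaging operator, from which containment for Gaussian predictors follows. More recently, Yu et al. [10] defined the risk of each lower order within a sufficient representation. We are not aware of a necessary and sufficient condition for containment.

In this paper, we give one. The admissible class consists of the Gaussian and Student laws, so it is larger than the Gaussian family and much smaller than the elliptical family. Sufficiency comes from a random coefficient form of the familiar conditional Student law [11]. Necessity is the main work. Oscillating regression functions and a separation argument force linear conditional means and nonnegative quadratic conditional variances. The consistency relations for line integrals, which go back to John [12], then yield a differential equation for the density. Conditional moments have been used before to identify a law within the rotation invariant class [13]. Here neither invariance nor moments are assumed.

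## 2 Method

### 2.1 Preliminary

The following is assumed throughout.

**Assumption 1:** $X$ has a Lebesgue density $\rho$ on $\mathbb R^p$.

Let $\mu$ be the law of $X$, let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $f(x)=E[Y\mid X=x]$ belong to $L^2(\mu)$. Write $\mathcal G_k$ for the set of $k$-dimensional subspaces of $\mathbb R^p$, with its rotation invariant measure, and $P_V$ for the orthogonal projection onto $V$. Define
$$\Pi_Vf=E[f(X)\mid P_VX],\qquad R_f(V)=\|f-\Pi_Vf\|^2 .$$
A subspace $S$ is *sufficient* if $R_f(S)=0$. It is the *central space* of $f$ if it also lies in every sufficient subspace. This is the central mean space of [4], and it is the usual central space under the independent additive noise of [1]. Put
$$\Delta_k(f)=\min_{V\in\mathcal G_k}R_f(V),\qquad \Delta_k(f;S)=\min_{V\in\mathcal G_k,\ V\subset S}R_f(V).$$
A minimizer in the first problem is an *optimal $k$-space*. Replacing $X$ by $AX+b$, with $A$ invertible, maps $V$ to $A^{-T}V$ and preserves all risks and inclusions.

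**Proposition 1.**

1. *The map $V\mapsto\Pi_Vf$ is continuous from $\mathcal G_k$ to $L^2(\mu)$. In particular, the minima above are attained.*
2. *If $\Delta_{k-1}(f)>0$, then $\Delta_k(f)<\Delta_{k-1}(f)$.*
3. *If $f$ is real analytic on $\mathbb R^p$, its central space exists and is the span of its gradients.*

*Remark.* By part 1, the positive gap below the structural dimension, postulated in Assumption 2 of [1], is automatic when $X$ has a density.

We call $X$ *Student* if
$$\rho(x)\propto\{1+(x-b)^T\Sigma^{-1}(x-b)\}^{-(\nu+p)/2}$$
for some $\nu>0$, $b\in\mathbb R^p$ and positive definite $\Sigma$. A *tanh network* is a finite sum $\tau_0+\sum_j\tau_j\tanh(u_j^Tx+v_j)$.

### 2.2 Gaussian and Student Predictors

**Theorem 1.** *Let $X$ be Gaussian or Student.*

1. *If $S$ is sufficient for $f$ and $\Delta_{k-1}(f)>0$, then every optimal $k$-space is contained in $S$.*
2. *Suppose $Y$ is independent of $X$ given $P_SX$, and let $\mathcal L$ be a nonnegative measurable loss. The infimum of $E\,\mathcal L(Y,h(w^TX))$ over measurable $h$ and $w\in\mathbb R^{p\times k}$ is unchanged when the columns of $w$ are restricted to $S$.*

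*Remark.* For a Student predictor, the coordinates outside $S$ are not independent of those inside. However, they can be simulated by a random affine function of the coordinates inside, and this is enough.

### 2.3 Characterization of the Predictor Distribution

The converse holds in a strong form, for almost every subspace separately.

**Theorem 2.** *Let $1\le k<d<p$. For almost every $S\in\mathcal G_d$, the following holds. If $P_SX$ is neither Gaussian nor Student on $S$, there is $\kappa>1$ such that, for every $\eta>0$, some tanh network $f$ with central space $S$ satisfies*
$$\Delta_k(f;S)>\kappa\,\Delta_k(f),\qquad \Delta_k(f)<\eta\,\Delta_{k-1}(f).\tag{1}$$
*One may instead take $f(x)=g(\beta^Tx)$, where $\beta$ is a basis of $S$ and $g$ is a Schwartz function.*

Schwartz functions belong to the Barron class used in [1]. Our main result is the following equivalence, where $I$ denotes mutual information.

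**Theorem 3.** *Fix any $1\le k<d<p$. The following are equivalent.*

- *(a) $X$ is Gaussian or Student.*
- *(b) For every $f$ with a central space $S\in\mathcal G_d$, every optimal $k$-space lies in $S$.*
- *(c) For every tanh network $f$ with central space $S\in\mathcal G_d$, some optimal $k$-space lies in $S$.*
- *(d) For every $S\in\mathcal G_d$ and every binary $Y$ independent of $X$ given $P_SX$,*
$$\sup_{V\in\mathcal G_k}I(Y;P_VX)=\sup_{V\in\mathcal G_k,\ V\subset S}I(Y;P_VX).$$

In particular, ellipticity by itself does not place a global least squares or information optimum in the central space.

**Corollary 1.** *Let $1\le k<d<p$. Functions as in Theorem 2 exist in each of the following cases.*

1. *For almost every $S\in\mathcal G_d$, if $X$ is not Gaussian and $Ee^{\epsilon|X|}<\infty$ for some $\epsilon>0$. This includes all densities with bounded support and all non-Gaussian log-concave densities.*
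2. *For every $S\in\mathcal G_d$, if $X$ is elliptical but neither Gaussian nor Student.*

### 2.4 Practical Dimension Reduction

For $f$ with central space $S$, let
$$d(\delta)=\min\{k:\Delta_k(f)\le\delta^2\},\qquad d_S(\delta)=\min\{k:\Delta_k(f;S)\le\delta^2\}.$$
The first is the $\delta$-approximation structural dimension of [1]. The second is its value after the sufficient reduction has been made. By Theorem 1, they agree for Gaussian and Student predictors.

For a function in Theorem 2 with $\eta<1$, take $\delta^2=\Delta_k(f)$ and $c^2=\Delta_{k-1}(f)$. Then
$$d(\delta)=k<d_S(\delta),\qquad c/\delta>\eta^{-1/2}.$$
Thus no $\delta$-approximation central space lies in $S$, even though the separation $c\gg\delta$ considered in [1] holds with an arbitrarily large ratio. By Corollary 1, such examples exist for the uniform distribution on the cube, which is used in most of the simulations there.

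## 3 Exact Calculations

### 3.1 Evaluation Metrics

The vector correlation used in [1] is $r(V,S)=\det(w^TP_Sw)^{1/2}$, where $w$ is an orthonormal basis of $V$. It equals one exactly when $V\subset S$.

**Corollary 2.** *Let $f$ have central space $S$, with $1\le k<\dim S$. Suppose that the estimator $\hat f_N$ is a function of $P_{\hat V_N}x$, where $\hat V_N\in\mathcal G_k$, and that $\|f-\hat f_N\|^2\to\Delta_k(f)$ in probability.*

1. *If $X$ is Gaussian or Student, then $r(\hat V_N,S)\to1$ in probability.*
2. *If $\Delta_k(f;S)>\Delta_k(f)$, then $P\{r(\hat V_N,S)\le r_0\}\to1$ for some $r_0<1$.*

### 3.2 Study on Covariate Distribution

The failure can be large even for a quadratic function and a spherical predictor.

**Model 1**: Let $\gamma>0$ and $p>2+\gamma$, and let $\rho(x)\propto(1-|x|^2)^{\gamma/2-1}$ on the unit ball. Put $d=p-1$ and
$$f(x)=x_1^2+\cdots+x_d^2 .$$
The central space is $S=\operatorname{span}(e_1,\dots,e_d)$.

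**Proposition 2.** *In Model 1, let $m=p+\gamma$. The fraction of $\operatorname{var}f(X)$ explained by a unit vector $u$, and the fraction explained by any $k$-dimensional subspace of $S$, are respectively*
$$\frac{(m|P_Su|^2-d)^2}{(m-1)\,d\,(m-d)}\qquad\text{and}\qquad\frac{k(m-d)}{d(m-k)}.$$
*The unique optimal $1$-space is $S^\perp$.*

For the uniform distribution on the ball in $\mathbb R^{20}$, the one irrelevant variable $X_{20}$ explains $19/63$ of the variance. Each direction of the central space explains only $1/133$, and 15 such directions are needed to match $X_{20}$. As $\gamma\to0$, the fraction explained by $X_p$ tends to one, while every proper subspace of $S$ explains less than half in the limit.

## 4 Conclusion

Discarding the directions outside the central space loses no regression information, but it can increase the practical structural dimension. The Gaussian and Student laws are exactly the densities for which this never happens. For these laws, a search over the width of the linear layer can be continued inside any sufficient subspace without loss. For all others, an estimator with optimal limiting risk can have vector correlation bounded away from one.

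These results concern population targets and limits of estimators. The functions constructed for Theorem 2 oscillate rapidly, and we give no general lower bound on $\kappa-1$. Quantifying the loss under a fixed bound on the Barron norm is left for future work.

## 5 Appendix

We allow complex valued functions and write $\psi_\omega(x)=e^{i\omega^Tx}$.

### 5.1 Proof of Proposition 1

1\. Let $V_n\to V$, and choose orthogonal matrices $O_n\to I_p$ with $O_nV=V_n$. For bounded $a$ and $\zeta_n\perp V_n$,
$$E|\Pi_{V_n}(a\psi_{\zeta_n})|=\int_V\Big|\int_{V^\perp}(a\rho)(v+z)\,e^{i(O_n^T\zeta_n)^Tz}\,dz\Big|\,dv+o(1).\tag{2}$$
Indeed, the identity is exact with $(a\rho)\circ O_n$ in place of $a\rho$, and $(a\rho)\circ O_n\to a\rho$ in $L^1(\mathbb R^p)$.

If $\Pi_Va=0$, then (2) with $\zeta_n=0$ and boundedness give $\|\Pi_{V_n}a\|\to0$. If $\Pi_Va=a$, approximate $a$ by $h\circ P_V$ with $h$ bounded and continuous. Since $h\circ P_{V_n}\to h\circ P_V$ in $L^2(\mu)$, we get $\Pi_{V_n}a\to a$. Every bounded function is a sum of functions of these two kinds, and bounded functions are dense.

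2\. Let $V$ be an optimal $(k-1)$-space. The residual $f-\Pi_Vf$ is nonzero, so by uniqueness of Fourier transforms it is not orthogonal to some $\psi_\omega$. Then $R_f(V+\mathbb R\omega)<R_f(V)$.

3\. The span of the gradients is sufficient. If $V$ is sufficient and $e\perp V$, then on almost every line parallel to $e$, the function $f$ is almost everywhere constant on $\{\rho>0\}$. Hence $\partial_ef$ vanishes on a set of positive measure, and so identically. Thus $V$ contains all gradients. ∎

### 5.2 Proof of Theorem 1

Let $d=\dim S$, where we may assume $0<d<p$. After an affine change, $X=(U,Z)$ is standard ($b=0$, $\Sigma=I_p$), and $U\in\mathbb R^d$ consists of the coordinates in $S$. There is a random pair $(\xi,B)$, independent of $U$, such that
$$(U,Z)\ \text{ has the same law as }\ (U,\ \xi+BU),\tag{3}$$
and such that $\xi$ has an everywhere positive density given $B$.

In the Gaussian case, take $B=0$ and $\xi$ standard Gaussian. In the Student case, take $(\xi,B)=G/\chi$, where $G$ is a $(p-d)\times(1+d)$ standard Gaussian matrix and $\chi^2$ is an independent chi-squared variable with $\nu+d$ degrees of freedom. Then $\xi+Bu$ has density proportional to $(1+|u|^2+|z|^2)^{-(\nu+p)/2}$ in $z$, which is the law of $Z$ given $U=u$.

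Split $w$ into blocks, so that $w^TX=w_1^TU+w_2^TZ$, and put $w_B=w_1+B^Tw_2$. For part 2, take $(\xi,B)$ independent of $(Y,U)$. Conditional independence and (3) give
$$E\,\mathcal L(Y,h(w^TX))=E\,\mathcal L\big(Y,h(w_B^TU+w_2^T\xi)\big).$$
For fixed $(\xi,B)$, the rule on the right uses $k$ linear combinations in $S$. This proves part 2.

For part 1, let $w$ be a basis of an optimal $k$-space $V$, and write $\Pi_Vf=h(w^TX)$ and $f(X)=g(U)$. Let $V_B\subset S$ be the column space of $w_B$. For every $(\xi,B)$,
$$E_U\big|g(U)-h(w_B^TU+w_2^T\xi)\big|^2\ \ge\ R_f(V_B)\ \ge\ \Delta_k(f).$$
The left side has mean $\Delta_k(f)$, so both inequalities are almost surely equalities. Consequently $h(w_B^TU+w_2^T\xi)=\Pi_{V_B}f$ almost surely, and $w_B$ has rank $k$ by Proposition 1(2).

Fix a typical $B$. Since $w_B^TU$ and $\xi$ have positive densities, there is $h_0$ with $h(y)=h_0(y-w_2^T\xi)$ for Lebesgue almost every $(y,\xi)$. So $h$ agrees almost everywhere with a function of $y$ modulo the range of $w_2^T$. If $w_2\neq0$, then $\Pi_Vf$ depends on at most $k-1$ linear combinations, which contradicts $\Delta_k(f)<\Delta_{k-1}(f)$. Hence $V\subset S$. ∎

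### 5.3 Proof of Theorem 2

Let $\mathcal B$ be the set of $S\in\mathcal G_d$ for which there is $\kappa>1$ such that, for every $\eta>0$, some real bounded continuous function $f$ of $P_Sx$ satisfies (1). Note that
$$|R_f(V)^{1/2}-R_{f'}(V)^{1/2}|\le\|f-f'\|.\tag{4}$$
For fixed $\kappa$ and $\eta$, the set of $S$ admitting such an $f$ is open: use $f\circ P_{S'}$ for nearby $S'$, together with (4) and Proposition 1(1). Hence $\mathcal B$ is Borel.

The proof uses five lemmas.

**Lemma 5.1.** *Let $F_n=\sum_ja_j\psi_{\omega_{j,n}}$ be a finite sum with fixed bounded functions $a_j$, where $|\omega_{j,n}-\omega_{l,n}|\to\infty$ for $j\ne l$. Let $V_n\to V$ and $\zeta_{j,n}=(I_p-P_{V_n})\omega_{j,n}$. Suppose that for each $j$ either $\zeta_{j,n}\to\zeta_j$, in which case $j$ is called captured, or $|\zeta_{j,n}|\to\infty$. Then*
$$R_{F_n}(V_n)\to\sum_j\|a_j\|^2-\sum_{j\text{ captured}}\|\Pi_V(a_j\psi_{\zeta_j})\|^2 .$$

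*Proof.* We have
$$\Pi_{V_n}(a_j\psi_{\omega_{j,n}})=\psi_{\omega_{j,n}-\zeta_{j,n}}\,\Pi_{V_n}(a_j\psi_{\zeta_{j,n}}).$$
For captured $j$, the last factor tends to $\Pi_V(a_j\psi_{\zeta_j})$ in $L^2(\mu)$ by Proposition 1(1). For other $j$, it tends to zero by (2), the Riemann–Lebesgue lemma and dominated convergence. The Riemann–Lebesgue lemma also removes the cross terms in $\|F_n\|^2$ and $\|\Pi_{V_n}F_n\|^2$. ∎

Every sequence $V_n$ of fixed dimension has a subsequence to which the lemma applies, and each $j$ contributes a nonnegative amount to the limit.

**Lemma 5.2.** *Let $S\in\mathcal G_d\setminus\mathcal B$ have basis $\beta$, and let $Z=b^TX$ with $b\notin S$. Suppose $E[Z^2\mid\beta^TX]<\infty$ almost surely. Let $\ell(s)$ and $q(s)$ be the mean and variance of $Z$ given $\beta^TX=s$, on the set $D\subset\mathbb R^d$ where the density of $\beta^TX$ is positive. Fix any direction in $\mathbb R^d$. On almost every line with this direction, $\ell$ agrees almost everywhere on $D$ with an affine function, and $q$ with a polynomial of degree at most two that is nonnegative on the whole line.*

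*Proof.* Change coordinates linearly so that $X=(T,U,Z,\dots)$, where $T\in\mathbb R^k$, $U\in\mathbb R^{d-k}$, and $(T,U)$ is an invertible linear image of $\beta^TX$. Choose the coordinates so that $T$ is constant in the given direction. Let $V_0=\operatorname{span}(e_1,\dots,e_k)$.

*Step 1: a maximum principle.* For finitely many $t_j>0$ and bounded continuous $a_j=a_j(T,U)$, define
$$\Phi(v)=\sum_j\big\|E[a_je^{it_jv^TU}\mid T]\big\|^2,\qquad \Phi_*=\sum_j\big\|E[a_je^{it_jZ}\mid T]\big\|^2 .$$
By the Riemann–Lebesgue lemma, each summand of $\Phi$ belongs to $C_0(\mathbb R^{d-k})$. We claim that
$$\Phi_*\le\sup_v\Phi(v).\tag{5}$$
Both sides are continuous in the $t_j$, so we may take these distinct. Put $A=\sum_j\|a_j\|^2$, let $M^2\ge A$, and set
$$f_n(x)=2M\sum_{l=1}^k\cos(nx_l)+2\operatorname{Re}\sum_ja_j\,e^{in^2t_jx_1}.$$
We apply Lemma 5.1 three times, with frequencies $\pm ne_l$ and $\pm n^2t_je_1$.

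First take $V_n=\operatorname{span}(e_1-n^{-2}e_{d+1},e_2,\dots,e_k)$, which tends to $V_0$. The frequencies $\pm ne_l$ are captured with limit $0$, and $\pm n^2t_je_1$ with limit $\pm t_je_{d+1}$. Therefore
$$\limsup\Delta_k(f_n)\le2(A-\Phi_*).$$

Next take any $k$-dimensional $V_n\subset S$, along a subsequence to which the lemma applies. If some $ne_l$ is not captured, the limiting risk is at least $2M^2\ge2A$. Otherwise $V_n\to V_0$. The vector $(I_p-P_{V_n})n^2e_1$ lies in $S\cap V_n^\perp$. If it diverges, the limiting risk is at least $2A$. If it converges, its limit has the form $(0,v,0)$ with $v\in\mathbb R^{d-k}$, and the limiting risk is at least $2(A-\Phi(v))$. Thus
$$\liminf\Delta_k(f_n;S)\ge2(A-\sup\Phi).$$

Finally, subspaces of dimension $k-1$ cannot capture all of $ne_1,\dots,ne_k$, so
$$\liminf\Delta_{k-1}(f_n)\ge2M^2 .$$

If (5) fails, choose $\kappa>1$ with $\kappa(A-\Phi_*)<A-\sup\Phi$. Given $\eta$, enlarge $M$ so that $\eta M^2>A$. Then $f_n$ satisfies (1) for large $n$, contrary to $S\notin\mathcal B$.

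*Step 2: one measure for all frequencies.* Let $K$ be the one-point compactification of $\mathbb R^{d-k}$. As the finite family $(a_j,t_j)$ varies, the functions $\Phi-\Phi_*$ form a convex cone in $C(K;\mathbb R)$. By (5), this cone misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure on $K$ under which every $\Phi-\Phi_*$ has nonnegative integral. Let $\lambda$ be its restriction to $\mathbb R^{d-k}$. Since $\Phi(\infty)=0$, we have $\Phi_*\le\int\Phi\,d\lambda$.

Apply this to a single amplitude $a_0(T)a(U)$, with $a_0$ an arbitrary bounded continuous function and $a$ in a countable dense subset of $C_0(\mathbb R^{d-k})$. Write $E_\tau$ for expectation given $T=\tau$. We obtain, for almost every $\tau$, all $t\in\{1,1/2,1/3,\dots\}$ and all $a\in C_0(\mathbb R^{d-k})$,
$$\big|E_\tau[a(U)e^{itZ}]\big|^2\le\int\big|E_\tau[a(U)e^{itv^TU}]\big|^2\,\lambda(dv).$$
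Fix such a $\tau$, and write $\|\cdot\|_\lambda$ for the norm of $L^2(\lambda)$. By the Riesz representation theorem, there is $\theta_t$ with $\|\theta_t\|_\lambda\le1$ such that
$$E_\tau[a(U)e^{itZ}]=\int E_\tau[a(U)e^{itv^TU}]\,\theta_t(v)\,\lambda(dv)$$
for all $a$. By Fubini's theorem, for almost every $u$ in the fiber $D_\tau=\{u:(\tau,u)\in D\}$,
$$\phi_t(u):=E_\tau[e^{itZ}\mid U=u]=\int e^{itv^Tu}\theta_t(v)\,\lambda(dv).\tag{6}$$

*Step 3: conditional moments.* As $t\to0$, we have $\phi_t(u)\to1$, so (6) forces $\lambda$ to have mass one. It follows that
$$\frac{\|\theta_t-e^{-itv^Tu}\|_\lambda^2}{t^2}+\frac{1-\|\theta_t\|_\lambda^2}{t^2}=\frac{2(1-\operatorname{Re}\phi_t(u))}{t^2}\ \longrightarrow\ \ell(\tau,u)^2+q(\tau,u).\tag{7}$$
Both terms on the left are nonnegative, hence bounded. Comparing two points $u,u'$ gives $\|e^{-itv^Tu}-e^{-itv^Tu'}\|_\lambda=O(t)$. By Fatou's lemma, $v^T(u-u')\in L^2(\lambda)$. These differences $u-u'$ span $\mathbb R^{d-k}$, so $\int|v|^2d\lambda<\infty$.

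Put $\alpha_t=(\theta_t-1)/(it)$. Then
$$\frac{\theta_t-e^{-itv^Tu}}{it}=\alpha_t+v^Tu+o(1)\quad\text{in }L^2(\lambda),$$
so $\alpha_t$ is bounded in $L^2(\lambda)$. Along a subsequence not depending on $u$, it converges weakly to some $\alpha$, and
$$\|\alpha_t\|_\lambda^2+t^{-2}(1-\|\theta_t\|_\lambda^2)\to\|\alpha\|_\lambda^2+c$$
for some $c\ge0$. Now (6) and (7) give
$$\ell(\tau,u)=\lim\frac{\phi_t(u)-1}{it}=\int(\alpha+v^Tu)\,d\lambda,\qquad \ell^2+q=c+\|\alpha+v^Tu\|_\lambda^2 .$$
Thus $\ell$ is affine in $u$, and $q=c+\operatorname{var}_\lambda(\alpha+v^Tu)$. The last expression is a polynomial of degree at most two that is nonnegative for all $u\in\mathbb R^{d-k}$. Restricting to lines in the fibers finishes the proof. ∎

**Lemma 5.3.** *Let $D\subset\mathbb R^d$ be a Borel set of positive measure, and let $h:D\to\mathbb R$ be Borel. Suppose that for every direction, on almost every line with that direction, $h$ agrees almost everywhere on $D$ with a polynomial of degree at most $m$. Then $h$ agrees almost everywhere on $D$ with a single polynomial $Q$ of degree at most $m$. If the polynomials on the lines are nonnegative, then $Q\ge0$ on $\mathbb R^d$.*

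*Proof.* Choose a cube in which $D$ has relative measure above $1-(m+2)^{-d}$. Draw $x^0,\dots,x^{m+1}$ independently and uniformly from it. With positive probability, the grid $\prod_{l}\{x_l^0,\dots,x_l^{m+1}\}$ lies in $D$. Almost surely on this event, the values of $h$ on each axis-parallel row of the grid fit a polynomial of degree at most $m$. Interpolating one coordinate at a time gives $h(x^0)=Q(x^0)$, where $Q$ is the tensor product interpolant on the subgrid formed by $x^1,\dots,x^{m+1}$. By Fubini's theorem, there is a fixed polynomial $Q$ for which $D'=\{h=Q\}$ has positive measure.

Fix a direction $e$. On almost every line parallel to $e$ that meets $D'$ in positive length, $Q$ coincides with the polynomial of the hypothesis. So $\partial_e^{m+1}Q$ vanishes almost everywhere on $D'$, and hence identically. This gives $\deg Q\le m$.

By polar coordinates, the lines through any point $s$ meet $D'$ in positive length for a set of directions of positive measure. Fubini's theorem in $(s,e)$ now gives $h(s)=Q(s)$ for almost every $s\in D$. In the nonnegative case, it also gives $Q(s)\ge0$ for almost every $s\in\mathbb R^d$. ∎

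**Lemma 5.4.** *Let $(X',Z)$ have a density on $\mathbb R^d\times\mathbb R$, with $d\ge2$. For $w\in\mathbb R^d$, let $\pi_w$ be the density of $X_w=X'-Zw$. For almost every $w$, the following hold.*

1. *$E[Z^2\mid X_w]<\infty$ almost surely.*
2. *If $\ell(s)=E[Z\mid X_w=s]$ is affine and $q(s)=\operatorname{var}(Z\mid X_w=s)$, then $\nabla(q\pi_w)=L\pi_w$ in the sense of distributions, for an affine map $L:\mathbb R^d\to\mathbb R^d$.*

*Proof.* For positive integers $n$, put $N_n(w)=E[(1+Z^2)\mathbf 1\{|X_w|\le n\}]$. The set of $w$ with $|X_w|\le n$ is a ball of radius $n/|Z|$. So the integral of $N_n$ over any bounded set is at most a constant times
$$E\big[(1+Z^2)\min(1,|Z|^{-d})\big],$$
which is finite because $d\ge2$. This proves part 1.

For $h\in C_c^\infty(\mathbb R^d)$, let $A_j[h](w)=E[Z^jh(X_w)]$. On almost every line parallel to $e_l$, all the $N_n$ are locally integrable. On such a line, Fubini's theorem shows that $A_0[h]$ and $A_1[h]$ are locally absolutely continuous, with
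$$\partial_{w_l}A_j[h]=-A_{j+1}[\partial_lh]\quad\text{almost everywhere},\qquad j=0,1.\tag{8}$$

Write $s_0=1$. Fix a nonnegative $\varphi\in C_c^\infty$, and work on the open set where $A_0[\varphi]>0$. Countably many such sets cover $\mathbb R^d$. There the matrix $\Gamma=(A_0[\varphi s_as_b])_{0\le a,b\le d}$ is continuous and positive definite. Define
$$c(w)=\Gamma(w)^{-1}\big(A_1[\varphi s_a](w)\big)_{0\le a\le d},\qquad H_h=A_1[h]-\sum_{a=0}^dc_a\,A_0[s_ah].$$
These functions are locally absolutely continuous on the same lines. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence, outside one null set of $w$, the derivatives of $c$ exist, (8) holds for $h$ and $s_ah$, and $H_h(w)=0$ implies $\partial_{w_l}H_h(w)=0$. This is so for all $l$ and all $h$ in a countable dense family of test functions.

At such a $w$, suppose $\ell$ is affine. Then $\ell=\sum_ac_a(w)s_a$, and $H_h(w)=0$ for all $h$. With $\dot\ell_l=\sum_a(\partial_{w_l}c_a)s_a$, equation (8) gives
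$$0=-A_2[\partial_lh]-A_0[\dot\ell_lh]+A_1[\partial_l(\ell h)].$$
Substituting $A_1[h]=\int h\ell\pi_w$ and $A_2[h]=\int h(\ell^2+q)\pi_w$, we obtain
$$-\int q\pi_w\,\partial_lh=\int(\dot\ell_l-c_l\ell)\,\pi_w\,h .$$
This is part 2, with $L_l=\dot\ell_l-c_l\ell$. ∎

**Lemma 5.5.** *Let $\pi$ be a probability density on $\mathbb R^d$, with $d\ge2$. Let $q\not\equiv0$ be a nonnegative polynomial of degree at most two. If $\nabla(q\pi)=L\pi$ in the sense of distributions for an affine $L$, then $\pi$ is Gaussian or Student.*

*Proof.* After an affine change, $q=c+s_1^2+\cdots+s_{d_0}^2$ with $c\ge0$ and $0\le d_0\le d$. On $\{q>0\}$, the function $q\pi$ solves $\nabla(q\pi)=(L/q)\,q\pi$. Repeated use of this equation shows that it is smooth there. Along any path it solves a linear differential equation, so on each component it is identically zero or everywhere positive.

Take a component where it is positive. There $\nabla\log\pi=B/q$, where $B=L-\nabla q=b+Ms$ is affine. Symmetry of second derivatives gives the polynomial identities
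$$q\,(M_{jl}-M_{lj})=B_j\,\partial_lq-B_l\,\partial_jq.\tag{9}$$

Suppose $c=0$ and $d_0=1$. By (9), $B_2$ is a multiple of $s_1$. Then $\log\pi$ is affine on each line parallel to $e_2$ in the component, which contradicts integrability.

Suppose $c=0$ and $d_0\ge2$. The terms of degree one in (9) give $b_j\partial_lq=b_l\partial_jq$. Choosing $l\le d_0$ with $l\ne j$ shows that $b_j=0$. Then $s^T\nabla\log\pi=s^TMs/q(s)$ is constant on rays. So $\pi$ is a positive multiple of a power of $|s|$ on almost every ray, which again contradicts integrability.

Hence $c>0$, and the component is $\mathbb R^d$. Setting $s=0$ in (9) shows that $M$ is symmetric. If $d_0=0$, then $\log\pi$ is quadratic and $\pi$ is Gaussian. If $0<d_0<d$, then (9) gives $B_d=0$, so $\pi$ does not depend on $s_d$, which is impossible. If $d_0=d$, then $B_js_l=B_ls_j$ for all $j,l$. As $d\ge2$, this forces $B=-\gamma s$ for a constant $\gamma$. Thus $\pi\propto(c+|s|^2)^{-\gamma/2}$, and integrability gives $\gamma>d$. ∎

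We can now prove Theorem 2.

*Proof.* Almost every $S\in\mathcal G_d$ is the row space $S_W$ of $(I_d,-W)$ for some $W\in\mathbb R^{d\times(p-d)}$. Write $W=(w,W')$, where $w$ is the first column, and fix $W'$. Put
$$Z=X_{d+1},\qquad X'=(X_1,\dots,X_d)^T-W'(X_{d+2},\dots,X_p)^T .$$
Then $(I_d,-W)X=X_w$.

Take $w$ outside the null set of Lemma 5.4, and suppose $S_W\notin\mathcal B$. By Lemmas 5.2 and 5.3, the conditional mean of $Z$ given $X_w$ is affine, and its conditional variance is a nonnegative polynomial of degree at most two. This polynomial is not zero, because $(X_w,Z)$ has a density. By Lemmas 5.4 and 5.5, $X_w$ is Gaussian or Student.

The set of $W$ with a Gaussian or Student projection is Borel, being the preimage of a $\sigma$-compact family of laws under a continuous map. Fubini's theorem therefore shows that almost every $S$ either has such a projection or belongs to $\mathcal B$.

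It remains to choose the function for $S\in\mathcal B$. By (4), the inequalities (1) survive small perturbations in $L^2(\mu)$. Tanh networks are dense in $L^2$ of every finite measure on $\mathbb R^d$ [14, Theorem 1]. So we may take $f(x)=g(\beta^Tx)$ with $g$ a tanh network.

Choose $d$ points at which the gradients of $g_0(z)=\sum_l\tanh z_l$ are linearly independent. The determinant of the gradients of $g+\epsilon g_0$ at these points is a nonzero polynomial in $\epsilon$. For small $\epsilon>0$, the link $g+\epsilon g_0$ therefore satisfies (1) and has central space $S$, by Proposition 1(3).

Alternatively, use the link $g(z)e^{-\epsilon|z|^2}$ with small $\epsilon>0$. It is a nonzero analytic Schwartz function, so its gradients span $\mathbb R^d$. ∎

### 5.4 Proof of Theorem 3

Theorem 1(1) gives (a)⇒(b), since $\Delta_{k-1}(f)>0$ when the central space has dimension $d>k$. The implication (b)⇒(c) is immediate. Theorem 1(2) with logarithmic loss gives (a)⇒(d).

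For (d)⇒(c), let $f$ be a tanh network with central space $S\in\mathcal G_d$. For small $\epsilon>0$, let $Y\in\{-1,1\}$ satisfy $E[Y\mid X]=\epsilon f(X)$. Since $f$ is bounded, Taylor expansion of the binary entropy gives
$$I(Y;P_VX)=\tfrac12\epsilon^2\{\operatorname{var}f(X)-R_f(V)\}+O(\epsilon^4),$$
uniformly in $V$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ in (d) gives $\Delta_k(f;S)=\Delta_k(f)$.

Finally, assume (c). By Theorem 2, almost every $d$-dimensional projection of $X$ is Gaussian or Student. As $d\ge2$, so is $(u^TX,u'^TX)$ for almost every pair $(u,u')$. Let $\tau_\nu$ be a standard univariate Student variable, with $\tau_\infty$ Gaussian. Different values of $\nu$ give different affine types, and both coordinates of a bivariate Student law have the same $\nu$. So there is a single $\nu\in(0,\infty]$ such that, for almost every $u$,
$$u^TX\ \text{ has the law of }\ b(u)+\sigma(u)\tau_\nu,\qquad\sigma(u)>0 .$$
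Every $u^TX$ with $u\neq0$ is nondegenerate. The convergence of types theorem therefore extends this representation to all $u\ne0$, with $b$ and $\sigma$ continuous. Set $b(0)=\sigma(0)=0$. The identities
$$b(u+u')=b(u)+b(u'),\qquad\sigma^2(u+u')+\sigma^2(u-u')=2\sigma^2(u)+2\sigma^2(u')$$
hold for almost every pair, and hence for all pairs. So $b$ is linear and, by polarization, $\sigma^2$ is a positive definite quadratic form. The Cramér–Wold theorem gives (a). ∎

### 5.5 Proof of Corollary 1

1\. An exponential moment rules out Student projections. Suppose that $P_SX$ is Gaussian for a set of $S$ of positive measure. Then the characteristic function of $X$ agrees, on a set of positive Lebesgue measure, with that of the Gaussian law having the same mean and covariance. Both are real analytic, so $X$ is Gaussian, contrary to assumption. Theorem 2 now applies to almost every $S$.

2\. We may take $X$ spherical. If one projection were Gaussian or Student, then rotation invariance and the Cramér–Wold theorem would make $X$ so. Theorem 2 therefore applies to some $S$, and rotations carry its conclusion to every $S$. ∎

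### 5.6 Proof of Corollary 2

We have $\Delta_k(f)\le R_f(\hat V_N)\le\|f-\hat f_N\|^2$. Since $R_f$ is continuous on the compact set $\mathcal G_k$, the distance from $\hat V_N$ to the compact set of optimal $k$-spaces tends to zero in probability. On this set, the continuous function $r(\cdot,S)$ equals one in the first case, by Theorem 1. In the second case its maximum is below one. ∎

### 5.7 Proof of Proposition 2

For $V\in\mathcal G_k$, the variable $Q_V=|P_VX|^2$ has the $\operatorname{Beta}(k/2,(m-k)/2)$ law, with variance $2k(m-k)/\{m^2(m+2)\}$. Given $P_VX$, the vector $(I_p-P_V)X$ has mean zero and covariance $(1-Q_V)(I_p-P_V)/(m-k)$.

For $V=\mathbb Ru$ and $c=|P_Su|^2$, it follows that
$$\Pi_Vf=cQ_V+\frac{d-c}{m-1}(1-Q_V)=\frac{mc-d}{m-1}\,Q_V+\text{constant}.$$
For $V\subset S$ of dimension $k$,
$$\Pi_Vf=Q_V+\frac{d-k}{m-k}(1-Q_V)=\frac{m-d}{m-k}\,Q_V+\text{constant}.$$
Dividing the variances by $\operatorname{var}f(X)=\operatorname{var}Q_S$ gives both formulas. Since $p>2+\gamma$ means $d>m-d$, the first is maximized over $c\in[0,1]$ only at $c=0$. ∎

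## References

[1] W. Yang and Y. Yang. Golden ratio-based sufficient dimension reduction. arXiv:2410.19300, 2024.

[2] K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

[3] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327, 1991.

[4] R. D. Cook and B. Li. Dimension reduction for conditional mean in regression. *Annals of Statistics*, 30:455–474, 2002.

[5] M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.

[6] Y. Xia, H. Tong, W. K. Li and L.-X. Zhu. An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64:363–410, 2002.

[7] X. Yin, B. Li and R. D. Cook. Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis*, 99:1733–1757, 2008.

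[8] P. G. Constantine, A. Eftekhari, J. Hokanson and R. A. Ward. A near-stationary subspace for ridge approximation. arXiv:1606.01929, 2016.

[9] A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.

[10] Y. Yu, G. Wang, L. Liu and C. Zou. Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357, 2026.

[11] S. Kotz and S. Nadarajah. *Multivariate t Distributions and Their Applications*. Cambridge University Press, 2004.

[12] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 4:300–322, 1938.

[13] W. Bryc. Remarks on properties of probability distributions determined by conditional moments. *Probability Theory and Related Fields*, 78:51–62, 1988.

[14] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.
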